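# A Tight Lower Bound for Deadline Constrained Data Forwarding with Gross Substitutes Utility

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the selection of raw data packets to be forwarded to the sink of a routing tree within a deadline, under the 1-hop interference model and with at most one packet per node. Zheng and Shroff approximate this problem within 1/3 for monotone submodular utility and within 1/2 for additive utility. We determine how far these factors can be improved for monotone gross substitutes utilities, a submodular class that contains the additive functions and can be maximized exactly under any matroid constraint. Our main result is an unconditional lower bound: on a tree made of three paths, obtaining a fraction $1-\epsilon$ of the optimum requires $2^{\Omega(1/\epsilon)}$ value queries, even with randomization. We match it with a deterministic $2^{O(1/\epsilon)}\mathrm{poly}(n)$-time algorithm for all $n$-node trees. The problem can be solved exactly in polynomial time if the sink has at most two children, or if the utility is additive.**

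## I. Introduction

A sensor network that must report by a deadline can usually deliver only part of its data. Zheng and Shroff [23] model the choice of this part as the maximization of a monotone submodular utility over the sets of packets that can reach the sink in time. For raw data forwarding, they show that these sets form a matroid when the sink has one child, and a 2-system in general. The greedy algorithm therefore obtains 1/3 of the optimum, and 1/2 for additive utility.

The hardness result for this problem in [23] uses a tree of height one, where the deadline is a cardinality constraint. That hardness is caused entirely by the utility function. It leaves open whether multi-hop forwarding creates any difficulty of its own, and whether the additive problem is hard at all.

To isolate the effect of the network, we consider *gross substitutes* utilities. These can be maximized exactly under any matroid constraint, and hence in a single-hop network. Any loss for this class is due to multi-hop forwarding. The class includes additive utility and natural models of redundancy, such as counting only the best reading of each target when every sensor observes one target.

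Our main contributions, all for data forwarding in the model of [23], are as follows.

- We prove that a $(1-\epsilon)$-approximation for monotone gross substitutes utility requires $2^{\Omega(1/\epsilon)}$ value queries on a tree with three branches and $O(1/\epsilon)$ nodes. An exact solution requires $2^{\Omega(n)}$ queries (Proposition V.1).
- We show that the exponent is tight, by giving a $(1-\epsilon)$-approximation for this class that runs in time $2^{O(1/\epsilon)}\mathrm{poly}(n)$ on every tree (Proposition IV.3).
- We show that the lower bound needs both a non-additive utility and a third branch. Additive utility can be maximized exactly in polynomial time on every tree, which raises the factor 1/2 to 1 (Proposition IV.1). The same holds for gross substitutes utility on two branches (Proposition IV.2).
- We prove NP-hardness on three branches for the best-reading utility, and for additive utility when per-node transmission budgets are added (Proposition V.2).

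Section II discusses earlier work and Section III gives the model. The algorithms are in Section IV and the lower bounds in Section V. Section VI concludes the paper, and two proofs are deferred to the appendix.

## II. Related Work

The minimum delay for forwarding a given set of packets on a tree was studied in [9], and the formula obtained there was corrected in [23]. On a line network, the number of late messages can be minimized in polynomial time [17]. With in-network aggregation, additive utility can be maximized by dynamic programming [10].

For forwarding with additive utility, exact solutions are given in [23] when the sink has one child, or when weights do not increase with the level within a branch. We know of no published improvement on the general factors 1/2 and 1/3.

Exponential query lower bounds obtained by hiding a basis in a matroid go back to the work of Lovász [12] and of Jensen and Korte [11] on matroid parity. See [7] for a recent application to exact 3-matroid intersection. Oracle lower bounds for approximating matroid $k$-parity with large $k$ appear in [24].

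Our lower bound embeds such a parity problem in the deadline constraint. We build the matroids directly, because we need both the gap and the exponent to be linear in the size of the instance. We use elementary split matroids [4], expander codes [20], and the clustering of approximate codewords, which is also exploited in [2]. Expanders and codes have been used to construct matroids for other purposes in [3], [25].

Our algorithms use the reduction from gammoid parity to matching [21], valuated matroid intersection [14], and the idea of color coding [1] in its derandomized form [16].

## III. System Model and Problem Formulation

We follow [23]. A routing tree $T$ has a sink $s_0$ and $n$ sensor nodes, each holding at most one packet. Time is slotted. In one slot a link can carry one packet towards the sink, and links that share a node cannot be active together. For a set $S$ of packets, $L_F(S)$ is the least number of slots needed to deliver $S$. Given a deadline $D$, we call $S$ *feasible* if $L_F(S)\le D$.

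A *branch* is the subtree rooted at a child of the sink. It is convenient to count time backwards, so *position* $t$ means time slot $D+1-t$. A packet $a$ at level $\ell(a)$ can reach the sink only in positions up to $d(a)=D+1-\ell(a)$. Table I collects the notation.

**TABLE I: Notation List**

| Symbol | Meaning |
|---|---|
| $P$ | Set of packets |
| $K$ | Number of branches |
| $b(a)$, $\ell(a)$ | Branch and level of packet $a$ |
| $d(a)$ | Due position $D+1-\ell(a)$ of packet $a$ |
| $n_k(t)$ | Number of packets of a given set in branch $k$ with $d(a)\le t$ |

We discard packets with $\ell(a)>D$. By adding an empty branch if necessary, we assume $K\ge2$. The utility $f:2^P\to\mathbb R^+$ is nondecreasing, satisfies $f(\emptyset)=0$, and is accessed through a value oracle.

**Problem 1:** $\max_{S\subseteq P} f(S)$ s.t. $L_F(S)\le D$.

**Definition III.1.** *A function $f$ is **gross substitutes** (or M$^\natural$-concave) if for all $X,Y\subseteq P$ and $a\in X\setminus Y$,*
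$$f(X)+f(Y)\le\max\Big\{f(X-a)+f(Y+a),\ \max_{a'\in Y\setminus X}\big[f(X-a+a')+f(Y+a-a')\big]\Big\}.$$

Such functions are submodular [15]. Given a matroid on $P$ and weights $w\ge0$, the *weighted rank* function
$$f(S)=\max\{w(I): I\subseteq S,\ I\text{ independent}\}$$
is gross substitutes [19]. The free matroid gives additive utility. A partition matroid with one class per target gives the *best-reading* utility, which sums the largest collected weight over the targets.

We use the following consequence of valuated matroid intersection.

**Lemma III.1** ([14], [15]). *Given a value oracle for a gross substitutes function and an independence oracle for a matroid, an independent set of maximum value can be found in polynomial time.*

## IV. Exact and Near-Exact Data Forwarding

In this section we characterize the feasible sets (Section IV-A). We then derive the two exact algorithms (Section IV-B) and the approximation scheme (Section IV-C).

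### A. Feasible sets

**Definition IV.1.** *A **placement** of $S$ is an injective map $\sigma:S\to\{1,\dots,D\}$ such that $\sigma(a)\le d(a)$ for all $a\in S$, and packets in consecutive positions belong to different branches.*

**Lemma IV.1.** *For $S\subseteq P$, the following are equivalent: (1) $S$ is feasible; (2) $S$ has a placement; (3) for every branch $k$ and all $0\le t\le t'\le D$,*
$$2n_k(t')+2\sum_{k'\ne k}n_{k'}(t)\le t+t'+1. \tag{IV.1}$$

This is a reformulation of the minimum delay results of [9], [23]. A direct proof is given in the appendix.

If $D\ge3n$, then all of $P$ can be placed in positions $1,3,5,\dots$, and $P$ is optimal. Our algorithms may therefore assume $D<3n$.

### B. Two exactly solvable cases

**Proposition IV.1.** *For additive utility, Problem 1 can be solved exactly in polynomial time on every tree.*

*Proof:* Consider a table of cells $(k,t)$, with a row for each branch $k$ and columns $t=0,\dots,D$. A *packing* of $S$ assigns to each $a\in S$ two cells of row $b(a)$ in columns at most $d(a)$. No cell may be used twice. At most one cell may be used in column 0, and at most two in any other column.

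We claim that $S$ is feasible if and only if it has a packing. Given a placement, assign to $a$ the columns $\sigma(a)-1$ and $\sigma(a)$. This is a packing. Conversely, in a packing, the packets counted in (IV.1) use at most $2t+1$ cells in columns $0,\dots,t$. Their other cells lie in row $k$ and columns $t+1,\dots,t'$. They thus use at most $t+t'+1$ cells, which is (IV.1).

We find the best packing by matching, as in [21]. Build a graph as follows.

- Each packet $a$ has two vertices $a^1,a^2$, joined by an edge of cost $f(\{a\})$.
- Each cell has two adjacent vertices $u_{k,t},v_{k,t}$.
- Column 0 has one *port* vertex, and every other column has two.
- Both $a^1$ and $a^2$ are joined to $u_{b(a),t}$ for $0\le t\le d(a)$. Each $v_{k,t}$ is joined to the ports of column $t$.

All edges other than the edges $a^1a^2$ have cost zero.

Take a matching that covers all non-port vertices, and let $S$ consist of the packets whose edge $a^1a^2$ is unused. For $a\in S$, the vertices $a^1,a^2$ are matched to two vertices $u_{k,t}$, and the corresponding vertices $v_{k,t}$ must be matched to ports. This gives a packing of $S$. Conversely, every packing of a set $S$ gives such a matching.

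The cost of the matching is $f(P)-f(S)$. A cheapest matching covering prescribed vertices can be found in polynomial time by weighted matching [8]. ■

**Proposition IV.2.** *If the sink has at most two children, then the family of feasible sets is the union of the independent set families of two matroids. In this case Problem 1 can be solved exactly in polynomial time for gross substitutes utility.*

*Proof:* Let $\mu_k=\max_{0\le t\le D}(2n_k(t)-t)$ for $k=1,2$. Each $\mu_k$ is a nonnegative integer, and (IV.1) says that $\mu_1+\mu_2\le1$. Hence $S$ is feasible if and only if
$$n_1(t)\le\lceil t/2\rceil\quad\text{and}\quad n_2(t)\le\lfloor t/2\rfloor\qquad\text{for all }t,$$
or the same holds with the branches exchanged. Each of these two systems defines a laminar matroid. We apply Lemma III.1 to both and keep the better solution. ■

### C. An approximation scheme

For general trees we use a larger family of matroids. The idea is to give up one packet among the first $\lceil1/\epsilon\rceil$ positions. The vacancy lets us resolve all conflicts in later positions, and conflicts in earlier positions are avoided by guessing.

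Let $j\ge1$, and let $\Gamma=(\Gamma_1,\dots,\Gamma_{j-1})$ be sets of branches such that consecutive sets are disjoint. Define a directed graph with terminals $p_t$ for $1\le t<j$, and terminals $q_i,q_i'$ for $1\le i\le D$. Its arcs are:

- from packet $a$ to $p_t$, if $b(a)\in\Gamma_t$ and $t\le d(a)$;
- from packet $a$ to a vertex $(i,b(a))$, if $j+2i-1\le d(a)$;
- from each vertex $(i,k)$ to $q_i$ and $q_i'$.

Let $\mathcal M(j,\Gamma)$ consist of the sets of packets that can be joined to terminals by vertex-disjoint paths. This is a gammoid, and hence a matroid [18]. Independence can be tested by a maximum flow computation.

**Lemma IV.2.** *(1) Every set in $\mathcal M(j,\Gamma)$ is feasible. (2) Suppose $S$ has a placement $\sigma$ that leaves position $j$ empty and satisfies $b(a)\in\Gamma_{\sigma(a)}$ whenever $\sigma(a)<j$. Then $S\in\mathcal M(j,\Gamma)$.*

*Proof:* (1) Place a packet routed to $p_t$ in position $t$. These packets do not conflict, since consecutive sets $\Gamma_t$ are disjoint.

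Now consider $i=1,2,\dots$ in turn. At most two packets are routed to $\{q_i,q_i'\}$, and they belong to different branches. Each may use both positions $j+2i-2$ and $j+2i-1$. If there is one packet, put it in the second position. If there are two, at least one differs in branch from the occupant, if any, of position $j+2i-3$. Put that packet first and the other second. The result is a placement.

(2) Route a packet in position $t<j$ to $p_t$. Route the packets in positions $j+2i-1$ and $j+2i$ to $q_i$ and $q_i'$. They belong to different branches, so their paths are disjoint. ■

A family of binary strings of length $R$ is *$s$-universal* if every assignment to at most $s$ coordinates is extended by some string of the family. A family of size $2^ss^{O(\log s)}\log R$ can be constructed in time $2^{O(s)}\mathrm{poly}(R)$ [16].

---

**Algorithm 1** An approximation scheme for data forwarding

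Input: $T,f,D,\epsilon$; Output: a feasible set

1. Let $m\leftarrow\lceil1/\epsilon\rceil$. Construct a $2m$-universal family of strings $\xi$ indexed by the pairs $(k,t)$ with $1\le k\le K$ and $1\le t\le m$.
2. For each $\xi$ and each $j=1,\dots,m$, let $\Gamma_t\leftarrow\{k:\xi(k,t)=1,\ \xi(k,t+1)=0\}$ for $t<j$, and maximize $f$ over $\mathcal M(j,\Gamma)$.
3. Return the best set found.

---

**Proposition IV.3.** *For monotone gross substitutes utility and $0<\epsilon<1$, Algorithm 1 is a $(1-\epsilon)$-approximation to Problem 1 and runs in time $2^{O(1/\epsilon)}\mathrm{poly}(n)$.*

*Proof:* Consecutive sets $\Gamma_t$ are disjoint by construction, so the output is feasible. The running time follows from Lemma III.1.

Let $O$ be an optimal set with placement $\sigma$. By submodularity, $\sum_{a\in O}(f(O)-f(O-a))\le f(O)$. Hence there is a $j\le m$ such that deleting the packet in position $j$, if any, leaves a set $O'$ with $f(O')\ge(1-1/m)f(O)$.

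For each $a$ with $\sigma(a)<j$, require $\xi(b(a),\sigma(a))=1$ and $\xi(b(a),\sigma(a)+1)=0$. There are at most $2m$ requirements. They are consistent, because no branch occupies two consecutive positions. Some string of the family meets them all, and for this string $O'\in\mathcal M(j,\Gamma)$ by Lemma IV.2. ■

## V. Lower Bounds

In this section we prove our main result.

**Proposition V.1.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\epsilon>0$. There are a deadline and a tree with $n=\Theta(1/\epsilon)$ nodes, consisting of three paths joined at the sink, on which any randomized algorithm that finds a $(1-\epsilon)$-approximation to Problem 1 with probability at least $1/2$ for every weighted rank utility makes at least $2^{c/\epsilon}$ value queries in the worst case.*

We first show that three branches can force a nearly optimal solution to encode a binary word (Section V-A). We then construct a utility that hides one word (Section V-B), and count the queries needed to find it (Section V-C).

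The optimum will be of order $D^2$. A loss of one unit for missing the hidden word would therefore give only the exponent $1/\sqrt\epsilon$. The main challenge is to make the loss linear in $D$ while keeping $2^{\Omega(D)}$ candidates.

### A. Encoding a word in three branches

Throughout this section the weight of a packet is its level, $w(a)=\ell(a)$, and $W=D(D+1)/2$. In a placement, position $t$ is *exact* if it holds a packet with $d(a)=t$.

**Lemma V.1.** *Every feasible set $S$ has $w(S)\le W$, and in any placement of $S$ at most $W-w(S)$ positions are not exact.*

*Proof:* We have
$$W-w(S)=\sum_{t\text{ empty}}(D+1-t)+\sum_{a\in S}\big(d(a)-\sigma(a)\big).$$
All terms are nonnegative, and each position that is not exact contributes at least 1. ■

Let $D=NL$, and let $T$ consist of three paths of $D$ nodes, numbered 0, 1 and 2. Divide the positions into $N$ *blocks* of $L$ consecutive positions. Block $i$ has the following packets, and there are no others.

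- For $1\le j<L$ and $\beta\in\{0,1\}$, a packet $a(i,j,\beta)$ lies in branch $(j+\beta)\bmod2$ and has due position $(i-1)L+j$.
- A *separator* packet lies in branch 2 and has due position $iL$.

For $x\in\{0,1\}^N$, let $A_x$ consist of all separators and all packets $a(i,j,x_i)$. Putting each packet in its due position is a placement. Hence $A_x$ is feasible and $w(A_x)=W$.

Conversely, fix one placement for each feasible set $S$. If all positions of block $i$ are exact, then its first $L-1$ positions alternate between branches 0 and 1. They therefore hold the packets $a(i,j,\beta)$ for a single value $\beta$, and we set $x_i=\beta$. For the other blocks we set $x_i=0$. This defines a word $x(S)$, and Lemma V.1 gives
$$|A_{x(S)}\setminus S|\le L\,(W-w(S)). \tag{V.1}$$

### B. Hiding a codeword

Let $r$ be a positive integer, $N=2^{23}r$ and $L=2^{18}+2$. We make no attempt to optimize the constants. Arithmetic on words is modulo 2, and $|x|$ is the number of ones in $x$.

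We need two tools. The first is a standard property of expander codes [20], proved in the appendix for completeness.

**Lemma V.2.** *There is a binary $(N/2)\times N$ matrix $H$ with at most 16 ones in each row and at most 8 in each column, such that $|Hx|\ge4|x|$ whenever $|x|\le4r$.*

**Lemma V.3** ([4, Theorem 6]). *Let $R,R'\ge0$ be integers and let $E$ be a set with $|E|\ge R$. Let $E_1,\dots,E_q\subseteq E$ satisfy $|E_i\cap E_j|\le2R'-R$ for $i\ne j$. Then the sets $X\subseteq E$ with $|X|\le R$ and $|X\cap E_i|\le R'$ for all $i$ are the independent sets of a matroid. The rank of a set $Z$ is*
$$\min\Big\{R,\ |Z|,\ \min_i\big(|Z\setminus E_i|+R'\big)\Big\}.$$

The code $\ker H$ has at least $2^{N/2}$ words. By Lemma V.2, their pairwise distances exceed $4r$. Let $U=\{x:|Hx|<r\}$, and extend $\ker H$ to a maximal set $C\subseteq U$ whose pairwise distances exceed $4r$.

By maximality, each $x\in U$ has some $y\in C$ with $|x+y|\le4r$. Lemma V.2 then gives $4|x+y|\le|Hx|+|Hy|<2r$. In particular,
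$$\text{every }x\in U\text{ is at distance less than }r\text{ from some }y\in C. \tag{V.2}$$

For each $z\in\ker H$, define a matroid $M_z$ on $P$ as the direct sum of three parts.

1. *The checks.* Take a row of $H$ with nonempty support $J$, and an assignment $u\in\{0,1\}^J$ of odd parity. Form a *group* containing one packet $a(i,j,u_i)$ for each $i\in J$, where $j\ge2$ is an index not yet used in block $i$. Do this for every such row and assignment. A block contributes to at most $8\cdot2^{15}=L-2$ groups, so there are enough indices and the groups are disjoint. The independent subsets of a group are its proper subsets. Note that $A_x$ contains exactly $|Hx|$ whole groups.

2. *The hidden part.* Let $E$ be the set of the $2N$ packets $a(i,1,\beta)$, and let $E_y=A_y\cap E$. A set $X\subseteq E$ is independent if
$$|X|\le N\quad\text{and}\quad|X\cap E_y|\le N-2r\ \text{ for all }y\in C\setminus\{z\}.$$
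Distinct $y,y'\in C$ satisfy $|E_y\cap E_{y'}|<N-4r$, so this is a matroid by Lemma V.3.

3. *The remaining packets.* These form a free matroid.

Let $f_z$ be the weighted rank function of $M_z$ with weights $w$.

**Lemma V.4.** *(1) For each $z\in\ker H$, the optimum of Problem 1 with utility $f_z$ is $W$. (2) A feasible set $S$ satisfies $f_z(S)>W-r/(2L)$ for at most one $z\in\ker H$.*

*Proof:* (1) The set $A_z$ contains no whole group. Also $|E_z|=N$, and $|E_z\cap E_y|<N-4r$ for $y\in C\setminus\{z\}$. Hence $A_z$ is independent and $f_z(A_z)=W$. By Lemma V.1, no feasible set does better.

(2) Let $x=x(S)$, which does not depend on $z$. Suppose $\Delta=W-f_z(S)<r/(2L)$, and let $I\subseteq S$ be independent in $M_z$ with $w(I)=W-\Delta$.

We have $W-\Delta\le w(S)\le W$. Since all weights are at least 1, it follows that $|S\setminus I|\le\Delta$. Together with (V.1), this gives
$$|A_x\setminus I|\le(L+1)\Delta<r.$$
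The set $I$ omits a packet from each of the $|Hx|$ groups contained in $A_x$. Hence $|Hx|<r$, and by (V.2) there is a $y\in C$ with $|x+y|<r$. Then
$$|I\cap E_y|\ge|E_x\cap E_y|-|A_x\setminus I|>N-2r.$$
Since $I$ is independent, $y$ must equal $z$. So $z$ is at distance less than $r$ from $x$, and at most one codeword has this property. ■

### C. Counting queries

Define $M_*$ in the same way as $M_z$, but impose the constraint $|X\cap E_y|\le N-2r$ for every $y\in C$. Let $f_*$ be its weighted rank function.

**Lemma V.5.** *For every $S\subseteq P$, feasible or not, there are at most $D$ codewords $z$ with $f_z(S)\ne f_*(S)$.*

*Proof:* By Lemma V.3, a set $Z\subseteq E$ can have different ranks in $M_z$ and $M_*$ only if $|Z\setminus E_z|+N-2r<\min\{N,|Z|\}$. This means that
$$|Z\setminus E_z|<2r\quad\text{and}\quad|Z\cap E_z|>N-2r.$$
For any other codeword $z'$ we then have
$$|Z\cap E_{z'}|\le|E_z\cap E_{z'}|+|Z\setminus E_z|<N-2r.$$
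So the rank of $Z$ differs for at most one $z$. The other parts of the direct sum do not depend on $z$, and the same conclusion holds for every subset of $P$.

By the optimality of the greedy algorithm for matroids, the weighted rank of $S$ is the sum of the ranks of the sets $\{a\in S:w(a)\ge\theta\}$ for $\theta=1,\dots,D$. Each of these $D$ sets accounts for at most one $z$. ■

*Proof of Proposition V.1:* Take $r=\lfloor2^{-104}/\epsilon\rfloor$. Since $L<2^{19}$,
$$\epsilon W\le\epsilon L^2N^2=2^{46}\epsilon L^2r^2<\frac r{2L}.$$
By Lemma V.4, a feasible set is a $(1-\epsilon)$-approximation for at most one of the utilities $f_z$.

Consider a deterministic algorithm that makes at most $Q$ queries, and run it on $f_*$. By Lemma V.5, for all but $QD$ codewords $z$, it receives the same answers on $f_z$ and returns the same set. It therefore succeeds for at most $QD+1$ codewords.

Averaging over the random choices of a randomized algorithm gives $QD+1\ge\frac12|\ker H|\ge2^{N/2-1}$. Since $N$, $D$ and $n=3D$ are all $\Theta(1/\epsilon)$, the proposition follows. ■

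**Remark:** Exact optimization thus requires $2^{\Omega(n)}$ queries. This remains true for the nearly additive utilities $(1-\eta)w+\eta f_z$, for any $0<\eta<1$, because their maximizers also maximize $f_z$. Proposition IV.1 therefore does not survive even an arbitrarily small perturbation of the utility.

**Remark:** The lower bound needs the deadline to be met exactly. Adding 1 to every position of a placement for deadline $D$ gives a placement for deadline $D+1$ that leaves position 1 empty. By Lemma IV.2 with $j=1$ and Lemma III.1, one extra time slot lets us obtain at least the optimal gross substitutes utility for deadline $D$ in polynomial time.

### D. Explicit utilities

The blocks of Section V-A also give lower bounds that do not involve an oracle. Satisfiability is NP-hard for formulas with at most three literals per clause and a bounded number $q$ of occurrences per variable [22].

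We use the Gap Exponential Time Hypothesis (Gap-ETH) [6], [13] in its bounded-occurrence form. It asserts that, for some constants $q$ and $\delta>0$, no $2^{o(m)}$-time algorithm distinguishes satisfiable formulas of this kind with $m$ clauses from those in which every assignment violates at least $\delta m$ clauses.

**Proposition V.2.** *On trees with three branches, Problem 1 is NP-hard in each of the following cases:*

1. *the utility is the best-reading utility, and each target is observed by at most two sensors;*
2. *the utility is additive, and in addition some nodes may transmit at most once.*

*Under Gap-ETH, neither case has a $(1-\epsilon)$-approximation scheme running in time $2^{o(1/\epsilon)}\mathrm{poly}(n)$.*

*Proof:* Take a formula with $m$ clauses and $N\le3m$ variables. Create $N$ blocks as in Section V-A, with $L=2q+1$.

Then append two positions for each clause. The first is the due position of one packet in branch 0 for each literal of the clause. The second is the due position of a separator in branch 2. Finally append one position, with a single packet in branch 1. Thus $D=NL+2m+1=\Theta(m)$, and all packets in branch 0 have level at least 3.

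Pair the packet of each occurrence of a literal "$x_i=\beta$" with its own packet $a(i,j,1-\beta)$ in branch 0. Block $i$ has $q$ such packets, which is enough.

To build the tree, give each pair a relay at level 2 of branch 0, and connect its two packets to this relay by separate paths of the required lengths. Connect every other packet to the level-1 node of its branch by its own path, which has length zero for the last packet.

In case 1, each pair observes a common target and each other packet has its own target. In case 2, each relay may transmit once. In both cases the problem amounts to maximizing $w(I)$ over the feasible sets $I$ that contain no pair.

Suppose $x$ satisfies the formula. Take $A_x$, one true literal from each clause, the clause separators and the last packet. This set is feasible, contains no pair, and has weight $W$.

Conversely, let $I$ be feasible, contain no pair, and have weight $W-\Delta$. Read an assignment $x$ from its blocks as before. Suppose the first position of a clause and all positions in the blocks of its variables are exact. Then $I$ contains the packet of one of its literals and omits the partner of that packet, so the literal is true under $x$. A position that is not exact affects at most $q$ clauses. By Lemma V.1, $x$ violates at most $q\Delta$ clauses.

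Taking $\Delta=0$ proves NP-hardness. For the second claim, take $\epsilon=\delta m/(2qW)=\Theta(1/m)$. A $(1-\epsilon)$-approximation then turns a satisfiable formula into an assignment that violates at most $\delta m/2$ clauses, which decides the gap problem. ■

## VI. Conclusion

We have determined, up to the constant in the exponent, the cost of approaching the optimum in deadline constrained data forwarding with monotone gross substitutes utility. The optimum can be computed in polynomial time for additive utility, and for sinks with at most two children. With a third branch, a fraction $1-\epsilon$ costs $2^{\Theta(1/\epsilon)}$ value queries, up to factors polynomial in $n$. Multi-hop forwarding under 1-hop interference is therefore strictly harder for this class than any matroid constraint.

Our hard instances give larger weights to more distant sensors. We do not know whether unweighted matroid rank utility can be maximized exactly on every tree.

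## VII. Appendix

### A. Proof of Lemma IV.1

**(2) implies (1).** Let packet $a$ travel without waiting and reach the sink in slot $D+1-\sigma(a)$. It starts in slot $d(a)-\sigma(a)+1\ge1$.

If two positions differ by at least 2, then in any slot in which both packets move, they use links whose levels differ by at least 2. If the positions differ by 1, the links are at different levels and in different branches. In neither case do the links share a node.

**(1) implies (3).** Fix a schedule. At most $t$ of the packets counted in (IV.1) arrive in positions $1,\dots,t$. Let $s$ be the number of the others. They belong to branch $k$, have level at least $D+1-t'$, and arrive by slot $D-t$. Let $v$ be the level-1 node of branch $k$.

If $t'<D$, then $v$ both receives and sends each of these packets within slots $D-t',\dots,D-t$. Hence $2s\le t'-t+1$. If $t'=D$, then at most one of them originates at $v$. In that case $v$ is busy in at least $2s-1$ of the slots $1,\dots,D-t$, and again $2s\le t'-t+1$. Adding $2t$ gives (IV.1).

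**(3) implies (2).** We use modified due positions, in the spirit of [5] and of the packet redistribution in [23]. Order the packets of $S$ in a branch as $a_1,a_2,\dots$ by nondecreasing due position, and set
$$e(a_i)=\min_{j\ge i}\big(d(a_j)-2(j-i)\big).$$
Then $e(a_i)\le d(a_i)$ and $e(a_i)\le e(a_{i+1})-2$.

We first claim that, for $0\le s\le D$, at most $s$ packets have $e(a)\le s$. Let $c_k$ be the number of such packets in branch $k$. There is a $t_k\in[s,D]$ with
$$2c_k\le2n_k(t_k)-(t_k-s).$$
Indeed, if $c_k=0$, take $t_k=s$. Otherwise let $j$ attain the minimum that defines $e(a_{c_k})$, and take $t_k=\max\{s,d(a_j)\}$. Then $n_k(t_k)\ge j$ and $t_k-s\le2(j-c_k)$, as required.

Let $t'\ge t$ be the two largest of the numbers $t_1,\dots,t_K$. By (IV.1), $2\sum_kn_k(t_k)\le t+t'+1$. Also $\sum_k(t_k-s)\ge t+t'-2s$. Hence $2\sum_kc_k\le2s+1$, which proves the claim. In particular, $e(a)\ge1$ for all $a$.

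Now fill positions $1,2,\dots$ in order until all packets are placed. In each position, put an unplaced packet of smallest $e$ among those whose branch differs from that of the packet in the preceding position, if there is one. If no packet is eligible, leave the position empty. Within a branch, packets are placed in increasing order of $e$.

Call a packet $a$ *late* if its position exceeds $e(a)$. It suffices to show that no packet is late. Suppose otherwise, and let $a$ be a late packet with the smallest value $s=e(a)$. By the claim, some position in $1,\dots,s$ does not hold a packet with $e\le s$. Let $t$ be the last such position.

The packet $a$ and the packets in positions $t+1,\dots,s$ all have $e\le s$, yet none was chosen for position $t$. These $s-t+1$ packets must therefore belong to the branch of a packet $a'$ in position $t-1$. They all follow $a'$ in that branch, so
$$e(a')\le s-2(s-t+1)\le t-2.$$
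Thus $a'$ is late and $e(a')<s$, a contradiction. ■

### B. Proof of Lemma V.2

Give each of the $N$ columns 8 half-edges and each of the $N/2$ rows 16 half-edges. Join the two sides by a uniformly random perfect matching. Let each entry of $H$ be the number of edges between its row and its column, modulo 2. The bounds on the numbers of ones hold by construction.

Fix a set of $p$ columns, with $1\le p\le4r=2^{-21}N$, and reveal its $8p$ edges one at a time. Call an edge a *repeat* if it enters a row that has already been reached. Given the earlier edges, a repeat has probability at most $128p/(8N-8p)\le32p/N$. The probability that some set of $p$ columns has at least $2p$ repeats is therefore at most
$$\Big(\frac{\mathrm eN}{p}\Big)^p\,2^{8p}\Big(\frac{32p}{N}\Big)^{2p}=\Big(\frac{2^{18}\mathrm e\,p}{N}\Big)^p\le\Big(\frac{\mathrm e}{8}\Big)^p.$$
These bounds sum to less than 1 over $p\ge1$.

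Hence there is a matching in which every such set has fewer than $2p$ repeats. Each set then reaches more than $6p$ rows, and more than $4p$ of them exactly once. If the set is the support of $x$, each row reached exactly once contributes a one to $Hx$. ■
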